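\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Loss}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}[1]{\overline{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smin}{s_{\min}}

\title{Global Optimality and Exact Alignment\\ with Random Backpropagation Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback alignment trains a neural network by sending errors backward through fixed random weights. It is not a gradient method, and little is known about the quality of the solutions it finds in nonlinear networks. Song, Xu and Lafferty (2021) showed that very wide networks need regularization in order to align with their feedback weights, and proved partial alignment for two-layer linear networks. We show that a suitable regularizer makes the alignment exact and the solution globally optimal. We study ReLU networks made of parallel columns of any depth, with any number of outputs, trained by feedback alignment with a convex penalty on each layer and a small amount of noise. Let the number of columns grow and the noise vanish. Then, for every dataset, smooth convex loss and initialization, the long-run average of the norm-regularized loss tends to its global minimum. Unless the zero network is optimal, the mean cosine between forward and feedback weights, weighted by column size, tends to one in every layer. With two layers the architecture is the ordinary fully connected network, and the minimum is that of backpropagation's weight decay objective over all widths. In that case we also bound every stable equilibrium at finite width, independently of the input dimension, and show that the width needed for near-perfect alignment is exponential in the number of outputs.
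\end{abstract}

\section{Introduction}

To compute a gradient, backpropagation passes errors through the transposes of the forward weights. A synapse must therefore know the strengths of synapses downstream of it, and no mechanism for this is known in the brain. \citet{lillicrap} found that networks still learn when the transposes are replaced by fixed random matrices. The forward weights turn toward these matrices during training, and the method is called feedback alignment. It works well on small problems, but it falls behind backpropagation on large image classification tasks \citep{bartunov}, and closing this gap remains an active subject \citep{boeshertz}.

Most of the theory concerns linear networks. Convergence was proved for one hidden layer by \citet{lillicrap} and \citet{baldi}, and for deep networks with decoupled modes by \citet{girotti}. \citet{garg} showed that the limit can be far from optimal when the hidden layer is narrow. For nonlinear networks, \citet{refinetti} and \citet{bordelon} derive limiting equations for the dynamics, and \citet{chu} interpret alignment as a stability condition. \citet{robertson} prove a conservation law for ReLU networks. They deduce that the loss converges for two-layer leaky ReLU networks with an aligned initialization, on data that are nearly orthogonal or orthogonally separable.

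Our starting point is the work of \citet{song}. They proved that a very wide two-layer network trained by feedback alignment fits its training data. In their regime the hidden weights hardly move, the fitting is done by the output layer on random features, and there is no alignment. They then showed, for linear networks with one output and nearly isometric inputs, that a ridge penalty keeps the cosine between forward and feedback weights above a positive constant. The regularizer is thus a means of controlling alignment. It is natural to ask how much control it gives. Is there a regularizer under which the cosine tends to one? And can random feedback then find the solution that backpropagation is designed to find?

We answer both questions affirmatively for ReLU networks with many parallel columns, at any depth. We know of no earlier theorem in which feedback alignment reaches the global minimum of a regularized objective over all the weights of a nonlinear network.

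The objective that we reach is well studied. For two layers it is the variation norm problem \citep{neyshabur,bach,shenouda}, and for deeper networks it is the convex problem associated with parallel architectures \citep{haeffele,wang}. Global convergence of gradient methods in wide networks was established by \citet{chizat} and \citet{mei}. We borrow from \citet{chizat} the idea that a nonoptimal state is destabilized by a small population of growing units. Those proofs rely on an energy that decreases along the dynamics. We have no such energy, and our argument must allow the error to oscillate. It uses instead the conservation law of \citet{robertson}, a telescoping identity for the feedback updates, and the ergodic theorem.

\section{Problem Statement and Overview of Results}

Fix a depth $L\ge2$, widths $d_0=d,\ d_1,\dots,d_{L-1},\ d_L=k$, and arbitrary inputs $x_1,\dots,x_n\in\R^d$. Let $\psi(u)=\max(u,0)$ and $\psi'(u)=1\{u>0\}$. All norms and inner products are Euclidean or Frobenius. A \emph{column} is a fully connected network $W=(W_1,\dots,W_L)$ with $W_l\in\R^{d_l\times d_{l-1}}$. Its activations are $h_{0,i}=x_i$ and $h_{l,i}=\psi(W_lh_{l-1,i})$, and $\phi(W)\in\R^{n\times k}$ is the array of its outputs $W_Lh_{L-1,i}$. The network averages $p$ columns:
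\begin{equation}\label{eq:net}
f=\frac1p\sum_{r=1}^p\phi(W^r).
\end{equation}
For $L=2$ and $d_1=1$ a column is one neuron, and \eqref{eq:net} is the usual two-layer network of width $p$.

The loss $\Loss:\R^{n\times k}\to[0,\infty)$ is any convex function with a Lipschitz gradient, such as the squared error or the cross-entropy. The error is $e=-\nabla\Loss(f)$, with rows $e_i\in\R^k$. We measure the size of a column by $\omega(W)=\prod_l\|W_l\|$. For $\lambda>0$, the regularized loss of the network and its best possible value are
\begin{equation}\label{eq:obj}
J=\Loss(f)+\frac\lambda p\sum_{r=1}^p\omega(W^r),\qquad
J^*=\inf\Big\{\Loss\Big(\sum_a\phi(V^a)\Big)+\lambda\sum_a\omega(V^a)\Big\},
\end{equation}
where the infimum is over all finite families of columns $V^a$. Clearly $J\ge J^*$. By rescaling layers one sees that $J^*$ is unchanged if $\omega(V)$ is replaced by $\frac1L\sum_l\|V_l\|^L$. In particular, for $L=2$, $J^*$ is the global minimum of the loss with ordinary weight decay, over networks of every width.

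In feedback alignment each column has fixed matrices $B=(B_2,\dots,B_L)$, where $B_l$ has the shape of $W_l$. The error is propagated, and the updates are formed, by
\begin{equation}\label{eq:fa}
\delta_{L,i}=e_i,\qquad
\delta_{l,i}=\psi'(W_lh_{l-1,i})\odot B_{l+1}^\top\delta_{l+1,i},\qquad
G_l=\sum_{i=1}^n\delta_{l,i}h_{l-1,i}^\top .
\end{equation}
Backpropagation would use $W_{l+1}$ in place of $B_{l+1}$. We leave \eqref{eq:fa} as it is, and add a decay term and noise. Each column follows
\begin{equation}\label{eq:alg}
dW_l=m_l\Big(G_l-\lambda\frac{W_l}{s_l}\Big)dt+\sqrt{2\tau}\,dZ_l,
\qquad m_l=2^{l-1},\quad s_l=\|W_l\|^{1/m_l}.
\end{equation}
Here $0/0=0$, $\tau>0$ is the noise level, and the $Z_l$ are standard Brownian motions, independent across layers and columns. The decay term is the gradient of the convex penalty $\lambda\|W_l\|^{\alpha}/\alpha$ with $\alpha=2-2^{1-l}$. The exponents $1,\frac32,\frac74,\dots$ run from a group lasso in the first layer toward a ridge penalty in the deep layers. The decay of a layer involves neither the feedback weights nor any other layer, so it introduces no weight transport.

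The dynamics \eqref{eq:alg} use neither the gradient of the loss nor the penalty that appears in $J$. Our first result is that they nevertheless minimize $J$.
\begin{itemize}
\item Let the $B_l$ be independent Gaussian matrices scaled to unit norm. From any initialization, as $p\to\infty$, the long-run average of $\E J(t)$ is within $O(\tau^{2^{1-L}})$ of $J^*$.
\end{itemize}
This is Theorem~\ref{thm:opt}. The inequalities in its proof are tight only for aligned columns, which gives our second result, Theorem~\ref{thm:align}.
\begin{itemize}
\item If the zero network is not optimal, then in the same limit the mean of $\cos\angle(B_l,W_l)$ over columns, weighted by $\omega$, is $1-O(\tau^{2^{1-L}})$ in every layer $l\ge2$.
\end{itemize}
The mechanism is selection. A column grows when its feedback turns the current error into a useful update quickly enough to overcome the decay. Growing columns reduce the error until only those with the best feedback can sustain themselves.

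These two results give no rate in $p$. For two-layer networks, Theorem~\ref{thm:finite} and Proposition~\ref{prop:sharp} quantify the effect of the width at equilibrium.
\begin{itemize}
\item Let $p>p_0=\widetilde O(nk^2)$ and $\iota^2=1-(p_0/p)^{2/(k+1)}$. Every stable equilibrium of the noiseless dynamics has $J\le J^*/\iota$, and all of its active neurons have cosine at least $\iota$. The dependence of $\iota$ on $p$ and $k$ is sharp up to the value of $p_0$.
\end{itemize}

\section{Optimality with Random Backpropagation Weights}

All that we need from the feedback weights is that they are bounded and that they point in all directions.

\begin{assumption}\label{ass:B}
The feedback weights $B^1,B^2,\dots$ of the columns satisfy $\|B^r_l\|\le1$. For every $\delta>0$ and all matrices $U_2,\dots,U_L$ of unit norm,
\[
\liminf_{p\to\infty}\frac1p\,\#\big\{r\le p:\ \|B^r_l-U_l\|\le\delta\text{ for }l=2,\dots,L\big\}>0 .
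\]
\end{assumption}

This holds almost surely if the $B_l^r$ are independent and uniform on their unit spheres, or on their unit balls. To see it, apply the law of large numbers to a countable family of neighborhoods. Below, the feedback weights are fixed and expectations are over the noise.

\begin{theorem}\label{thm:opt}
There are constants $\tau_0,C>0$, depending only on $(d_0,\dots,d_L)$, $\lambda$ and $\Loss(0)$, such that the following holds. Suppose that Assumption~\ref{ass:B} holds and $0<\tau\le\tau_0$. For each $p$, run \eqref{eq:alg} from arbitrary deterministic initial weights. Then the solution exists for all time, and
\[
\limsup_{p\to\infty}\ \limsup_{T\to\infty}\ \frac1T\int_0^T\E\big[J(t)-J^*\big]\,dt\ \le\ C\eps,
\qquad \eps=\tau^{2^{1-L}} .
\]
\end{theorem}

Time tends to infinity first, so this is a statement about the long-run behavior of finite networks. Since $J(t)\ge J^*$, the expected fraction of time for which $J(t)>J^*+\sqrt\eps$ is asymptotically at most $C\sqrt\eps$. The theorem controls the norm of the network as well as its fit. This is the norm that appears in the generalization bounds of \citet{bach} and \citet{golowich}.

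The proof, in Appendix~\ref{app:opt}, verifies the two optimality conditions of \eqref{eq:obj} on average over time. Call $U$ a \emph{unit column} if $\|U_l\|=1$ for all $l$, and define the convex function
\[
\Psi(e)=\max\{\ip{e}{\phi(U)}:\ U\text{ a unit column}\}.
\]
By convexity of the loss, a network is optimal if
\begin{equation}\label{eq:kkt}
\ip ef\ge\frac\lambda p\sum_r\omega(W^r)\qquad\text{and}\qquad\Psi(e)\le\lambda .
\end{equation}

The first condition is what dictates the exponents in \eqref{eq:alg}. Without decay and noise, the quantity $\|W_l\|^2-\ip{B_{l+1}}{W_{l+1}}$ is conserved. Our decay pushes it down whenever it is positive, which forces $s_1\le\dots\le s_L$. The output layer then dominates $\omega$, and the output layer is controlled because it follows a true gradient.

For the second condition, suppose that the mean error has correlation greater than $\lambda$ with some unit column, and let $U$ be the best one. Some columns have feedback weights close to $U$. When the feedback weights equal $U$ and $W$ is near $U$, the updates satisfy
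\begin{equation}\label{eq:secant}
\sum_{l=1}^L\ip{G_l}{W_l-U_l}=\ip{e}{\phi(W)-\phi(U)} .
\end{equation}
For a true gradient this would hold only to first order. For feedback alignment it is exact, and it makes growth in the direction $U$ stable. The noise occasionally places such a column far out in this direction. A large column changes slowly relative to its size, so it responds only to the mean error, however the error oscillates. It therefore keeps growing, which the first condition forbids.

\paragraph{Online scenario.} The proof never uses that the loss is constant in time. Let $\Loss_t$ be a measurable family of losses as above, with $\Loss_t(0)$ and the Lipschitz constants of the gradients bounded. For example, the data may be presented one at a time in any order. Then the long-run average of $\E J(t)$ exceeds that of any fixed finite network by at most $C\eps$, in the same limit.

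\section{Exact Alignment with Random Backpropagation Weights}

\subsection{Alignment in every layer}

If $W_l$ is a positive multiple of $B_l$ for all $l\ge2$, then each $G_l$ is a positive multiple of the update that backpropagation would give the column. Columns that have decayed do not affect the output, so we weight each column by its size. This differs from the definition of \citet{song}, who take a single cosine over the whole layer.

\begin{definition}
The \emph{alignment} of layer $l\ge2$ over $[0,T]$ is
\[
\mathcal A_l(p,T)=\frac{\E\int_0^T\sum_r\omega(W^r)\cos\angle(B^r_l,W^r_l)\,dt}{\E\int_0^T\sum_r\omega(W^r)\,dt},
\]
where the cosine with a zero matrix is taken to be zero.
\end{definition}

\begin{theorem}\label{thm:align}
Under the conditions of Theorem~\ref{thm:opt}, suppose that $J^*<\Loss(0)$. There is a constant $C'$, independent of $\tau$, the feedback weights and the initialization, such that
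\[
\liminf_{p\to\infty}\ \liminf_{T\to\infty}\ \mathcal A_l(p,T)\ \ge\ 1-C'\eps,\qquad l=2,\dots,L .
\]
\end{theorem}

\subsection{Two-layer networks of finite width}

Let $L=2$ and $d_1=1$. Write $w_r\in\R^d$ for the input weights of neuron $r$, $\beta_r\in\R^k$ for its output weights, and $b_r\in\R^k$ for its feedback weights. With $g(w)=\sum_ie_i\psi(w^\top x_i)$ and no noise, \eqref{eq:alg} becomes
\begin{equation}\label{eq:two}
\dot w_r=\sum_i\ip{b_r}{e_i}\psi'(w_r^\top x_i)x_i-\lambda\frac{w_r}{\|w_r\|},\qquad
\dot\beta_r=2\Big(g(w_r)-\lambda\frac{\beta_r}{\|\beta_r\|^{1/2}}\Big).
\end{equation}
A neuron is \emph{active} if $w_r\ne0$ and \emph{silent} otherwise. If a silent neuron is displaced slightly in a unit direction $\theta$, its norm starts to change at rate $\ip{b_r}{g(\theta)}-\lambda$.

\begin{definition}
A network is an \emph{equilibrium} if the right sides of \eqref{eq:two} vanish, where each occurrence of $\psi'(0)$ may take any value in $[0,1]$. It is \emph{stable} if in addition $\ip{b_r}{g(\theta)}\le\lambda$ for every silent neuron $r$ and every unit vector $\theta$.
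\end{definition}

This is a weak notion of stability, since it asks nothing of the active neurons.

\begin{theorem}\label{thm:finite}
Let $b_1,\dots,b_p$ be independent and uniform on the unit ball of $\R^k$, and let $\delta\in(0,1)$. For a universal constant $c$, put
\[
p_0=ck\big(nk+k\log p+\log(1/\delta)\big),\qquad
\iota=\Big(1-(p_0/p)^{\frac2{k+1}}\Big)^{1/2}.
\]
If $p>p_0$, then with probability at least $1-\delta$ every stable equilibrium has at most $nk$ active neurons and satisfies $J\le J^*/\iota$. Moreover, each active neuron satisfies
\[
\cos\angle(b_r,\beta_r)\ \ge\ \ip{b_r}{\beta_r}/\|\beta_r\|\ \ge\ \iota .
\]
\end{theorem}

The input dimension does not appear. Width $2p_0$ already gives $J=O(\sqrt k)\,J^*$, and width $p_0\,\alpha^{-(k+1)/2}$ gives $\iota\ge1-\alpha$. The theorem does not assert that a stable equilibrium exists or that \eqref{eq:two} converges to one. Theorems~\ref{thm:align} and~\ref{thm:finite} are proved in Appendix~\ref{app:align}.

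\section{A Solvable Example}

A single training example shows the roles of the width and of the regularizer. In the setting of Theorem~\ref{thm:finite}, let $n=1$, $\|x_1\|=1$, and $\Loss(f)=\frac12\|f-y\|^2$ with $\|y\|=1$.

\begin{proposition}\label{prop:sharp}
Let $\delta\in(0,\frac12)$ and $\iota_+=\big(1-(2\delta/p)^{2/(k+1)}\big)^{1/2}$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item For every $\lambda>0$, every active neuron of every equilibrium has $\ip{b_r}{\beta_r}/\|\beta_r\|\le\iota_+$.
\item For $\lambda=\iota_+$, the zero network is a stable equilibrium, and it has $J\ge J^*/(2\iota_+)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:align}. When $p$ is polynomial in $k$, $\iota_+$ is of order $\sqrt{\log(p/\delta)/k}$. Keeping it away from zero requires a width exponential in $k$.

For comparison, replace the two decay terms in \eqref{eq:two} by the usual $\lambda w_r$ and $\lambda\beta_r$. At an equilibrium in which no silent neuron can grow, $e$ is a positive multiple of $y$, $\lambda w_r=\ip{b_r}{e}_+x_1$, and $\lambda\beta_r=\|w_r\|e$. Neuron $r$ therefore has size proportional to $\ip{b_r}y_+^2$. As $p\to\infty$, the weighted mean of $\cos^2\angle(b_r,\beta_r)$ tends to $\E u_1^4/\E u_1^2=3/(k+2)$, where $u$ is uniform on the sphere. With several outputs, ordinary weight decay leaves the alignment imperfect even at infinite width.

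\section{Discussion}

With a regularizer matched to its conservation law, feedback alignment reaches the global optimum of a standard regularized objective, and the columns that carry the output receive gradient updates. In the networks considered here, fixed random feedback places no limit on the quality of the solution once there are enough columns. For two layers the number required at equilibrium is governed by the number of outputs. This may bear on the weak performance of the method on tasks with many classes, but we have run no experiments.

Theorems~\ref{thm:opt} and~\ref{thm:align} concern time averages of a continuous-time process, and they are not efficiency results. Their proof relies on rare fluctuations of the noise and gives no useful bound on $p$ or $T$. Some cost in width is inherent. When the feedback is fixed, exact alignment means that the directions of the upper layers are selected from the random matrices provided, much as in the lottery ticket theorem of \citet{malach}. Our theorems show that the learning rule carries out this selection by itself, while training the first layer and the scales.

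Two questions remain open. The first is whether the dynamics approach the bound of Theorem~\ref{thm:finite} at polynomial width, or can cycle instead. The second is whether any regularizer gives comparable guarantees for a single wide, fully connected network with $L\ge3$. The identity \eqref{eq:secant} holds for such a network, but there are no independent columns to select from.

\appendix

\section{Optimality on Deep ReLU Networks}\label{app:opt}

For a column $W$, write $s=\max_ls_l$ and $\smin=\min_ls_l$, and let $\kappa=2^L-1$. A bar denotes the average over the $p$ columns. We use repeatedly that
\[
\sum_{l'<l}m_{l'}=m_l-1,\qquad \omega(W)=\prod_ls_l^{m_l}\le s^\kappa .
\]
Let $F_l(W,B,e)=m_l(G_l-\lambda W_l/s_l)$ be the drift in \eqref{eq:alg}. All feedback matrices have norm at most one, so
\begin{equation}\label{eq:growth}
\|F_l\|\le m_l\Big(\sum_i\|x_i\|^2\Big)^{1/2}\|e\|\prod_{l'<l}\|W_{l'}\|+\lambda m_l\|W_l\|^{1-1/m_l}.
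\end{equation}
The drift is Borel and locally bounded, and the noise is nondegenerate. By Girsanov's theorem, \eqref{eq:alg} has a weak solution, unique in law, up to a possible explosion time.

If $\nabla\Loss$ is $\Lambda$-Lipschitz, then $\|e\|^2\le2\Lambda\Loss(f)$, because $\Loss\ge0$. By convexity,
\begin{equation}\label{eq:convex}
\Loss(f)+\ip ef\le\Loss(\tilde f)+\ip e{\tilde f}\qquad\text{for all }\tilde f\in\R^{n\times k}.
\end{equation}

\subsection{Identities for the Updates}

A \emph{pattern} $D$ is a family of diagonal $0$--$1$ matrices $D_{l,i}$, one for each hidden layer and each input. It defines a multilinear map $\phi^D$, with rows
\[
\phi^D(W)_i=W_LD_{L-1,i}W_{L-1}\cdots D_{1,i}W_1x_i .
\]
We say that $D$ is \emph{compatible} with $W$ if its entries are $1$ at the positive preactivations of $W$ and $0$ at the negative ones. In that case $\phi^D(W)=\phi(W)$. Compatibility is unaffected by multiplying layers by positive numbers. Define $G^D_l(W,B,e)$ by
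\begin{equation}\label{eq:GD}
\ip{G_l^D}{A}=\ip{e}{\phi^D(W_1,\dots,W_{l-1},A,B_{l+1},\dots,B_L)}\qquad\text{for all }A .
\end{equation}
Unrolling \eqref{eq:fa} shows that $G_l=G_l^{D(W)}$, where $D(W)$ is the compatible pattern given by $\psi'$. Part (i) of the next lemma is the computation behind the conservation law of \citet{robertson}.

\begin{lemma}\label{lem:id}
\textnormal{(i)} $\ip{G_L}{W_L}=\ip e{\phi(W)}$, and $\ip{G_l}{W_l}=\ip{G_{l+1}}{B_{l+1}}$ for $l<L$.

\textnormal{(ii)} Let $U$ be a column with $U_l=B_l$ for $l\ge2$, and let $D$ be compatible with both $W$ and $U$. Then $\sum_l\ip{G^D_l}{W_l-U_l}=\ip e{\phi(W)-\phi(U)}$.
\end{lemma}

\begin{proof}
Part (i) is immediate from \eqref{eq:GD}. For (ii), let $P_l=\ip e{\phi^D(W_1,\dots,W_l,U_{l+1},\dots,U_L)}$. The $l$th term of the sum is $P_l-P_{l-1}$, while $P_L=\ip e{\phi(W)}$ and $P_0=\ip e{\phi(U)}$.
\end{proof}

\subsection{Moment Bounds}

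For $l<L$, put
\[
a_l=\ip{B_{l+1}}{W_{l+1}},\qquad c_l=\|W_l\|^2-a_l,\qquad \chi_l=(c_l)_+/s^{2^l}\in[0,2],
\]
and let $\chi=\sum_{l<L}\chi_l$.

\begin{lemma}\label{lem:energy}
There are $\tau_0,C>0$, depending only on $(d_0,\dots,d_L)$, $\lambda$ and $\Loss(0)$, such that for $\tau\le\tau_0$ and every $p$ the solution does not explode, and for all $T$ and $\tilde f$,
\begin{align}
\E\int_0^T\big[\Loss(f)+\avg{s^\kappa}\big]dt&\le CT+C_0,\label{eq:Ea}\\
\E\int_0^T\avg{\chi s^\kappa}\,dt&\le C\eps T+C_0,\label{eq:Eb}\\
\E\int_0^T\big[\Loss(f)+\lambda\avg{s^\kappa}\big]dt&\le \E\int_0^T\big[\Loss(\tilde f)+\ip e{\tilde f}\big]dt+C\eps T+C_0.\label{eq:Ec}
\end{align}
Here $C_0<\infty$ may depend on $p$, $\tau$ and the initial weights, but not on $T$ or $\tilde f$.
\end{lemma}

\begin{proof}
The constants may change from line to line, and we take $\tau_0\le1$. Until the last step, integrals run over $[0,T\wedge\zeta]$, where $\zeta$ is the exit time of the weights from a large ball. The stochastic integrals then have mean zero.

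\emph{The output layer.} This step is the usual regret calculation for gradient descent \citep{zinkevich}. By Lemma~\ref{lem:id}(i) and It\^o's formula, the drift of $\|W_L\|^2$ is
\[
2^L\big(\ip e{\phi(W)}-\lambda s_L^\kappa\big)+2\tau d_Ld_{L-1}.
\]
Average over the columns, integrate, and use \eqref{eq:convex}. This gives
\begin{equation}\label{eq:top}
\E\int\big[\Loss(f)+\lambda\avg{s_L^\kappa}\big]\le\E\int\big[\Loss(\tilde f)+\ip e{\tilde f}\big]+C\tau T+C_0 .
\end{equation}
Taking $\tilde f=0$ and letting the ball grow shows that, almost surely, $\|e\|^2$ is integrable up to the minimum of $T$ and the explosion time. By \eqref{eq:growth}, Gronwall's inequality and induction on $l$, the weights are bounded on that interval. Hence there is no explosion.

\emph{Consecutive layers.} Fix $l<L$, put $m=2^l$, and write $a=a_l$ and $c=c_l$. Then $\|W_l\|^2=s_l^m$ and $|a|\le s_{l+1}^m$. By Lemma~\ref{lem:id}(i), the error cancels from the drift of $c$, which equals
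\[
-\lambda m\big(s_l^{m-1}-a/s_{l+1}\big)+2\tau d_ld_{l-1}.
\]
The quadratic variation of $c$ grows at rate at most $8\tau(s^m+1)$. We claim that
\begin{equation}\label{eq:restore}
s_l^{m-1}-a/s_{l+1}\ge c/(2s)\qquad\text{whenever }c>0 .
\end{equation}
If $a\le0$, the left side is at least $(s_l^m-a)/s=c/s$. If $a>0$, write $a=u^m$, where $0<u\le s_{l+1}$ and $u<s_l$. The left side is then at least
\[
s_l^{m-1}-u^{m-1}=\int_u^{s_l}(m-1)z^{m-2}dz\ge\frac{m-1}{m}\cdot\frac{c}{s_l},
\]
which proves \eqref{eq:restore}.

Let $\nu=2^{L-l}\ge2$, so that $m\nu=\kappa+1$. The function $c\mapsto c_+^\nu$ has a locally Lipschitz derivative, so It\^o's formula applies to it. By \eqref{eq:restore} and $c_+\le2s^m$, the drift of $c_+^\nu$ is at most
\[
-\frac{\lambda m\nu}{2}\,\frac{c_+^\nu}{s}+C\tau\big(s^{m(\nu-1)}+s^{m(\nu-2)}\big)\le-\lambda\chi_l^\nu s^\kappa+C\tau(1+s^\kappa).
\]
Therefore $\E\int\avg{\chi_l^\nu s^\kappa}\le C\tau\,\E\int(1+\avg{s^\kappa})+C_0$. Now $\chi_l\le\eps+\eps^{1-\nu}\chi_l^\nu$, and $\tau\eps^{1-\nu}\le\eps$ because $\tau=\eps^{2^{L-1}}\le\eps^\nu$. Summing over $l$,
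\begin{equation}\label{eq:chi}
\E\int\avg{\chi s^\kappa}\le C\eps\,\E\int\big(1+\avg{s^\kappa}\big)+C_0 .
\end{equation}

\emph{All layers.} For $s>0$, put $y_l=s_l/s\in[0,1]$. With $m=2^l$ as above, the definition of $\chi_l$ gives $y_l^m\le y_{l+1}^m+\chi_l$. The map $z\mapsto z^{\kappa/m}$ is increasing and $\kappa$-Lipschitz on $[0,1]$, so $y_l^\kappa\le y_{l+1}^\kappa+\kappa\chi_l$. Some $y_l$ equals one, and hence
\begin{equation}\label{eq:chain}
s^\kappa\le s_L^\kappa+\kappa\chi s^\kappa .
\end{equation}
Combine \eqref{eq:chain} with \eqref{eq:chi}, and with \eqref{eq:top} for $\tilde f=0$. If $\tau_0$ is small, the finite term $\kappa C\eps\,\E\int\avg{s^\kappa}$ can be absorbed on the left. Letting the ball grow gives \eqref{eq:Ea}, which justifies passing to the limit in \eqref{eq:top} and \eqref{eq:chi}. Then \eqref{eq:Eb} follows from \eqref{eq:chi}, and \eqref{eq:Ec} follows from \eqref{eq:top}, \eqref{eq:chain} and \eqref{eq:Eb}.
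\end{proof}

\subsection{Growth of an Aligned Column}

This subsection is deterministic. We first study limits of rescaled paths and then iterate over scales, as in fluid limit proofs of transience \citep{meyn}.

Fix $e^\circ\in\R^{n\times k}$ with $v:=\Psi(e^\circ)-\lambda>0$, a unit column $U$ that attains $\Psi(e^\circ)$, and a number $q\ge0$. Constants in this subsection may depend on these, and on $\lambda$, the widths and the inputs. For a column with no zero layer, let
\[
\Theta_l=\frac{W_l}{\|W_l\|},\qquad \Delta^2=\sum_l\|\Theta_l-U_l\|^2,\qquad \dist(W)=\Delta+\frac{s}{\smin}-1 .
\]
For a locally integrable error signal $e(\cdot)$, let
\[
\Gamma(t)=\int_0^t\big(e(u)-e^\circ,\ \|e(u)\|-q\big)\,du\ \in\ \R^{n\times k}\times\R .
\]

\begin{lemma}\label{lem:block}
There are $\eta,\delta_0>0$ and $K,K'\ge1$ with the following property. Let $W$ be a continuous path on $[0,K]$ with $\smin(0)=1$ and $\dist(W(0))\le\eta$, and suppose that
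\[
W_l(t)=W_l(0)+\int_0^tF_l(W,B,e)\,du+\xi_l(t),
\]
where $\|B_l-U_l\|$, $\|\xi_l(t)\|$ and $\|\Gamma(t)\|$ are all at most $\delta_0$. Then $\smin\ge\frac12$ on $[0,K]$, $2\le\smin(K)\le K'$, and $\dist(W(K))\le\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: ideal paths.} Call a Lipschitz path with no zero layer \emph{ideal} if, for almost every $t$,
\[
\dot W_l=m_l\Big(\sum_DG^D_l(W,U,e_D)-\lambda\frac{W_l}{s_l}\Big),
\]
where $\|e_D(t)\|\le q$, $\sum_De_D(t)=e^\circ$, and $e_D(t)=0$ unless $D$ is compatible with $W(t)$. We show that there are $C_1,\eta>0$ such that every ideal path with $\smin(0)=1$ and $\dist(W(0))\le\eta$ satisfies
\begin{equation}\label{eq:ideal}
\dist(W(t))\le\frac{C_1\eta}{\sqrt{1+t}},\qquad 1+\frac{vt}2\le\smin(t)\le1+2vt .
\end{equation}

Let $\eta_0$ be small, let $\eta<\eta_0$, and work on the longest initial interval on which $\dist\le\eta_0$. For $\eta_0$ small, the nonzero preactivations of $U$ keep their signs at $\Theta$. Every pattern compatible with $W$ is therefore compatible with $U$. Put
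\[
\hat G_l=\sum_DG_l^D(\Theta,U,e_D),\qquad X_l=\ip{\hat G_l}{\Theta_l}.
\]
We have $\sum_D\ip{e_D}{\phi^D(U)}=\Psi(e^\circ)$. By \eqref{eq:GD}, Lemma~\ref{lem:id}(ii) and the maximality of $U$,
\begin{equation}\label{eq:X}
X_l=v+\lambda+O(\Delta),\qquad
\sum_l\ip{\hat G_l}{\Theta_l-U_l}=\ip{e^\circ}{\phi(\Theta)-\phi(U)}\le0 .
\end{equation}
Since $G^D_l(W,U,e_D)=G^D_l(\Theta,U,e_D)\prod_{l'<l}\|W_{l'}\|$, the radial and angular parts of the equation are
\begin{equation}\label{eq:polar}
\dot s_l=X_l\prod_{l'<l}\Big(\frac{s_{l'}}{s_l}\Big)^{m_{l'}}-\lambda,\qquad
u_l\dot\Theta_l=\hat G_l-X_l\Theta_l,\qquad
u_l:=\frac{s_l^{m_l}}{m_l\prod_{l'<l}s_{l'}^{m_{l'}}}.
\end{equation}
Thus $\dot s_l=v+O(\eta_0)$, which gives the second part of \eqref{eq:ideal} for $\eta_0$ small.

The function $u_l$ is smooth and homogeneous of degree one in $(s_1,\dots,s_L)$, and it equals $1/m_l$ at $(1,\dots,1)$. Hence $u_l$ is comparable to $1+t$, and Euler's identity gives $\dot u_l=v/m_l+O(\eta_0)$. Let $\Phi=\sum_lu_l\|\Theta_l-U_l\|^2$. Using \eqref{eq:X}, \eqref{eq:polar} and $2\ip{\Theta_l}{\Theta_l-U_l}=\|\Theta_l-U_l\|^2$, we find
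\[
\dot\Phi\le\sum_l(\dot u_l-X_l)\|\Theta_l-U_l\|^2\le\big(-\lambda+O(\eta_0)\big)\Delta^2\le0 .
\]
It follows that $\Delta(t)\le C\eta/\sqrt{1+t}$.

Next, $X_l>0$, and the product in the equation for $\dot s_l$ is at most one when $s_l=s$ and at least one when $s_l=\smin$. So $\frac d{dt}(s-\smin)\le C\Delta$ almost everywhere, and $s-\smin\le C\eta\sqrt{1+t}$. This proves the first part of \eqref{eq:ideal} on our interval, with $C_1\ge1$ independent of $\eta$. Choose $\eta<\eta_0/C_1$. Then $\dist$ never reaches $\eta_0$, and \eqref{eq:ideal} holds along the whole path.

\emph{Step 2: compactness.} Choose $K\ge1$ with $C_1\le\frac12\sqrt{1+K}$ and $vK\ge4$, and let $K'=2+2vK$. Suppose that for each $j$ there is a counterexample $(W^j,B^j,e^j)$ to the lemma with $\delta_0=1/j$. Then $\int_t^{t'}\|e^j\|\le q(t'-t)+2/j$. By \eqref{eq:growth}, Gronwall's inequality and induction on $l$, the $W^j$ are uniformly bounded. Hence $\|W^j(t')-W^j(t)\|\le C(|t'-t|+1/j)$. By the Arzel\`a--Ascoli argument, along a subsequence $W^j$ converges uniformly to a Lipschitz path $W$, and for every pattern $D$,
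\[
\int_0^te^j\,1\{D(W^j)=D\}\,du\ \longrightarrow\ \int_0^te_D\,du\qquad\text{uniformly on }[0,K].
\]
Here $\|e_D\|\le q$ and $\sum_De_D=e^\circ$. Incompatibility with $D$ is an open condition on the column, so $e_D$ vanishes almost everywhere on the set of times at which $D$ is incompatible with $W$.

The map $G_l^D$ is continuous in $(W,B)$ and linear in $e$, and $\int_0^K\|e^j\|$ is bounded. We may therefore pass to the limit in the integral of $G_l$. The decay term converges on every compact interval on which no layer of $W$ vanishes. So $W$ is ideal until some layer vanishes, and by \eqref{eq:ideal} none does. We conclude that $\smin\ge1$ on $[0,K]$, $3\le\smin(K)\le K'-1$, and $\dist(W(K))\le\eta/2$. Then $W^j$ satisfies the conclusion of the lemma for large $j$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:escape}
There are $\delta,\gamma\in(0,1)$ with the following property. Let $N>0$ and $H\ge N/\gamma$. Let $W$ be a continuous path on $[0,H]$ such that
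\[
W_l(t)=N^{m_l}U_l+\int_0^tF_l(W,B,e)\,du+\xi_l(t),
\]
where $\|B_l-U_l\|\le\delta$, $\|\xi_l(t)\|\le\delta(N+t)^{m_l}$ and $\|\Gamma(t)\|\le\delta(N+t)$. Then $\smin(\gamma H)\ge\gamma^2H$.
\end{lemma}

\begin{proof}
Take $\gamma=1/(4K+2K')$. Multiplying each layer $W_l$ by $\rho^{m_l}$ multiplies $s_l$ by $\rho$ and $F_l$ by $\rho^{m_l-1}$, and leaves $\dist$ unchanged. We can therefore choose $\delta$, independently of $N$, so small that the hypotheses imply $\dist(W(0))\le\eta$ and $N/2\le\smin(0)\le2N$. We also require $2\delta(2+2K)^{m_L}\le\delta_0$.

Define $t_0=0$, $\rho_j=\smin(t_j)$ and $t_{j+1}=t_j+K\rho_j$. Suppose inductively that $\dist(W(t_j))\le\eta$ and that $\rho_{i+1}\ge2\rho_i$ for $i<j$. Then $t_{j+1}\le2K\rho_j$ and $N+t_{j+1}\le(2+2K)\rho_j$. If $t_{j+1}\le H$, consider the path and error signal
\[
u\mapsto\big(\rho_j^{-m_l}W_l(t_j+\rho_ju)\big)_{l\le L},\qquad u\mapsto e(t_j+\rho_ju),\qquad 0\le u\le K .
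\]
For this pair, the quantities $\xi_l$ and $\Gamma$ of Lemma~\ref{lem:block} have norm at most $2\delta(2+2K)^{m_L}\le\delta_0$. That lemma gives $\dist(W(t_{j+1}))\le\eta$ and $2\rho_j\le\rho_{j+1}\le K'\rho_j$, which continues the induction. It also gives
\[
\smin(t)\ge\rho_j/2\ge t/(4K)\ge\gamma t\qquad\text{for }t_j\le t\le t_{j+1}.
\]
Let $t_j$ be the last of these times that is at most $H$. Since $t_1\le2KN\le H$, we have $j\ge1$. Then
\[
H<t_{j+1}\le2K\rho_j\le2KK'\rho_{j-1}\le2K't_j .
\]
So $\gamma H\le t_j$, and the bound $\smin(t)\ge\gamma t$ applies at $t=\gamma H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{lemma}\label{lem:dual}
Under the conditions of Theorem~\ref{thm:opt}, consider networks with $p_j\to\infty$ columns and horizons $T_j\to\infty$. Suppose that their constants $C_0$ in Lemma~\ref{lem:energy} are $o(T_j)$. Let $\hat e_j=T_j^{-1}\E\int_0^{T_j}e\,dt$ be the mean error of the $j$th network. Then $\limsup_j\Psi(\hat e_j)\le\lambda$.
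\end{lemma}

\begin{proof}
For the $j$th network, let $S$ be uniform on $[0,T_j]$ and independent of the process. By \eqref{eq:Ea} and $\|e\|^2\le2\Lambda\Loss(f)$, there is $C_2$ such that
\begin{equation}\label{eq:C2}
\limsup_j\ \sup_{0\le t\le H}\ \E\Big[\|e(S+t)\|^2+\avg{s^\kappa}(S+t)\Big]\le C_2\qquad\text{for every }H .
\end{equation}
In particular the $\hat e_j$ are bounded. If the lemma fails, we may assume that $\hat e_j\to\hat e$ with $\Psi(\hat e)>\lambda$. We will contradict \eqref{eq:C2}.

\emph{Step 1: the long-run mean of the error.} Let $R_j(t)=\int_S^{S+t}(e,\|e\|)\,du$. By \eqref{eq:C2} and the Cauchy--Schwarz inequality, the $\frac12$-H\"older norm of $R_j$ on each bounded interval is bounded in $L^2$. Along a subsequence, $R_j$ therefore converges in law to a continuous process $R$, for the topology of locally uniform convergence.

The laws of $S$ and $S+1$ differ by at most $1/T_j$ in total variation. So the increments $R(i+1)-R(i)$ form a stationary sequence, and they are square integrable. By Birkhoff's ergodic theorem, $R(i)/i$ converges almost surely to a random limit $(e^\infty,q^\infty)$ whose mean is $\E R(1)$. The increments of the last coordinate of $R$ dominate those of the first component, so the convergence also holds along real times. Uniform integrability and the same total variation bound give $\E e^\infty=\hat e$.

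By Jensen's inequality, $\Psi(e^\infty)>\lambda$ with positive probability. Choose $(e^\circ,q)$ in the support of the law of $(e^\infty,q^\infty)$ with $\Psi(e^\circ)>\lambda$. Let $U$ attain $\Psi(e^\circ)$, and take $\delta$ and $\gamma$ from Lemma~\ref{lem:escape}. With positive probability, $(e^\infty,q^\infty)$ is at distance less than $\delta$ from $(e^\circ,q)$. Hence there are $M,\pi_0>0$ such that
\[
\PP\big(\|R(t)-t(e^\circ,q)\|<M+\delta t\ \text{ for all }t\ge0\big)\ge3\pi_0 .
\]
Given $H$, let $\Omega_j$ be the event that $R_j$ satisfies this inequality on $[0,H+1]$. This is an open condition on the path, so $\liminf_j\PP(\Omega_j)\ge3\pi_0$.

\emph{Step 2: eligible columns.} By Assumption~\ref{ass:B}, there is $\pi_1>0$ such that, for large $j$, at least $2\pi_1p_j$ columns have $\|B_l-U_l\|\le\delta$ for all $l\ge2$. Call such a column \emph{eligible} if it has $s\le M_1$ at time $S$. By \eqref{eq:C2} and Markov's inequality, we can fix $M_1$ so that, for large $j$, at least $\pi_1p_j$ columns are eligible with probability at least $1-\pi_0$.

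\emph{Step 3: favorable noise.} Let $N\ge1$ be large, as specified below. For each column put $Y_l(t)=\sqrt{2\tau}\,(Z_l(S+t)-Z_l(S))$. Call the column \emph{favored} if, for all $l$,
\[
\sup_{t\le1}\|Y_l(t)\|\le2N^{m_l},\qquad
\|Y_l(1+t)-N^{m_l}U_l\|\le\tfrac\delta2(N+t)^{m_l}\quad\text{for all }t\ge0 .
\]
With positive probability a Brownian motion stays close to a given line segment on $[0,1]$. With positive probability its later increments stay forever inside a given ball of linearly growing radius. So a column is favored with some probability $\pi_2>0$, which depends on neither $j$ nor $H$. These events are independent of one another, and of $S$ and the weights at time $S$. By Chebyshev's inequality, given that $\pi_1p_j$ or more columns are eligible, at least $\pi_1\pi_2p_j/2$ of them are favored with probability tending to one.

\emph{Step 4: growth.} On $\Omega_j$, consider a column that is eligible and favored. We have $\int_S^{S+1}\|e\|\le q+M+1$. For $t\le1$, and as long as $\|W_l\|\le3N^{m_l}$ for all $l$, \eqref{eq:growth} gives
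\[
\|W_l(S+t)-Y_l(t)\|\le M_1^{m_l}+CN^{m_l-1}\le\tfrac\delta2N^{m_l},
\]
provided that $N$ is large. Here $C$ does not depend on $N$, $H$ or $j$. It follows that no $\|W_l\|$ reaches $3N^{m_l}$, so the bound holds at $t=1$. The path $W(S+1+\cdot)$ therefore has the form required in Lemma~\ref{lem:escape}, with
\[
\xi_l(t)=\big(W_l(S+1)-Y_l(1)\big)+\big(Y_l(1+t)-N^{m_l}U_l\big),\qquad\|\xi_l(t)\|\le\delta(N+t)^{m_l}.
\]
On $\Omega_j$ the error signal $e(S+1+\cdot)$ satisfies $\|\Gamma(t)\|\le2M+2\delta+\delta t$ for $t\le H$. This is at most $\delta(N+t)$ if $N$ is large. Fix such an $N$, and let $H\ge N/\gamma$. Lemma~\ref{lem:escape} shows that the column has $s\ge\gamma^2H$ at time $S+1+\gamma H$. That lemma is deterministic, so it does not matter that the favored columns influence the error.

By a union bound, the events of Steps 1--3 occur together with probability at least $2\pi_0-o(1)$. Thus
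\[
\liminf_j\ \E\,\avg{s^\kappa}(S+1+\gamma H)\ \ge\ \pi_0\pi_1\pi_2(\gamma^2H)^\kappa .
\]
None of $\pi_0,\pi_1,\pi_2,\gamma$ depends on $H$. For large $H$ this contradicts \eqref{eq:C2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Since $\omega\le s^\kappa$, it suffices to prove that
\begin{equation}\label{eq:strong}
\limsup_{p\to\infty}\ \limsup_{T\to\infty}\ \frac1T\,\E\int_0^T\big[\Loss(f)+\lambda\avg{s^\kappa}\big]dt\le J^*+C\eps .
\end{equation}
Choose $p_j\to\infty$, and then $T_j$, along which the left side is approached. Each $T_j$ can be taken as large as we wish, so we may assume the hypotheses of Lemma~\ref{lem:dual}. Let $\tilde f=\sum_a\phi(V^a)$ for a finite family of columns. By homogeneity, $\ip{\hat e_j}{\tilde f}\le\Psi(\hat e_j)\sum_a\omega(V^a)$. By \eqref{eq:Ec} and Lemma~\ref{lem:dual}, the left side of \eqref{eq:strong} is at most $\Loss(\tilde f)+\lambda\sum_a\omega(V^a)+C\eps$. Now take the infimum over the family.
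\end{proof}

\section{Alignment on Deep and Two-Layer ReLU Networks}\label{app:align}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
Fix $l<L$ and a column with $\omega>0$. Put $m=2^l$ and $y_l=s_l/s$. We have $|a_l|\le\|W_{l+1}\|\le s^m$ and $a_l\ge s_l^m-\chi_ls^m$. Therefore
\[
\omega\Big(1-\frac{a_l}{\|W_{l+1}\|}\Big)\le s^{\kappa-m}(s^m-a_l)\le s^\kappa\big(1-y_l^m+\chi_l\big).
\]
Moreover $1-y_l^m\le2(1-y_l^{m_l})\le2(1-\omega/s^\kappa)$. Since $\|B_{l+1}\|\le1$, considering the two signs of $a_l$ shows that $1-\cos\angle(B_{l+1},W_{l+1})\le2(1-a_l/\|W_{l+1}\|)$. Hence
\begin{equation}\label{eq:mis}
\omega\,\big(1-\cos\angle(B_{l+1},W_{l+1})\big)\le4(s^\kappa-\omega)+2\chi s^\kappa .
\end{equation}
This also holds when $\omega=0$.

Because $J\ge J^*$, we have $\lambda(\avg{s^\kappa}-\avg\omega)\le\Loss(f)+\lambda\avg{s^\kappa}-J^*$. By \eqref{eq:strong} and \eqref{eq:Eb}, the expected average of the right side of \eqref{eq:mis} over columns and time is $O(\eps)$ in the double limit.

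It remains to bound the denominator of $\mathcal A_{l+1}$ from below. Let $e^0=-\nabla\Loss(0)$. By convexity,
\[
J\ge\Loss(f)\ge\Loss(0)-\ip{e^0}f\ge\Loss(0)-\Psi(e^0)\,\avg\omega .
\]
This holds for every network, so $J^*<\Loss(0)$ implies $\Psi(e^0)>0$. By Theorem~\ref{thm:opt}, the expected time average of $\avg\omega$ is at least $(\Loss(0)-J^*-C\eps)/\Psi(e^0)$ in the double limit. This proves the theorem when $C\eps\le\frac12(\Loss(0)-J^*)$. Otherwise it is trivial for large $C'$, since $\mathcal A_{l+1}\ge-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Few neurons are active.} For $\sigma\in\{-,0,+\}^n$, let $P_\sigma$ be the orthogonal projection onto $\{x_i:\sigma_i=0\}^\perp$, and let $Q_\sigma(e)=P_\sigma\sum_{i:\sigma_i=+}x_ie_i^\top$. Consider an active neuron at an equilibrium, and let $\sigma$ list the signs of $w_r^\top x_i$. Applying $P_\sigma$ to the equation $\dot w_r=0$ gives $Q_\sigma(e)b_r=\lambda w_r/\|w_r\|$. So $\|Q_\sigma(e)b_r\|=\lambda$.

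Let $m=nk+1$, fix sign vectors $\sigma^1,\dots,\sigma^m$, and consider the algebraic set
\[
\big\{(e,z_1,\dots,z_m)\in\R^{n\times k}\times(\R^k)^m:\ \|Q_{\sigma^j}(e)z_j\|^2=\lambda^2\text{ for all }j\big\}.
\]
For fixed $e$, each equation is a nontrivial polynomial equation in $z_j$, since it fails at $z_j=0$. Each fiber thus has dimension at most $m(k-1)$. As $nk+m(k-1)<mk$, Lemma~\ref{lem:dim} shows that the projection of the set to $(\R^k)^m$ is Lebesgue null. There are finitely many choices of $m$ neurons and their sign vectors. Almost surely, therefore, no equilibrium has more than $nk$ active neurons.

\emph{The error is nearly dual feasible.} Work on the event of Lemma~\ref{lem:vc}. At a stable equilibrium, let $\theta$ be a unit vector with $\|g(\theta)\|>\lambda$, and put $u=\lambda/\|g(\theta)\|$. By stability, the halfspace $\{b:\ip b{g(\theta)}>\lambda\}$ contains the feedback vectors of active neurons only. Lemmas~\ref{lem:vc} and~\ref{lem:cap} give
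\[
\frac{(1-u^2)^{(k+1)/2}}{2(k+1)}\le\frac{2nk+4(k+1)\log(2p+1)+4\log(4/\delta)}p .
\]
For a suitable $c$, this implies $(1-u^2)^{(k+1)/2}\le p_0/p$, that is, $u\ge\iota$. Hence $\Psi(e)=\max_\theta\|g(\theta)\|\le\lambda/\iota$.

\emph{Conclusion.} For an active neuron, put $\theta_r=w_r/\|w_r\|$. The inner product of $\dot w_r=0$ with $\theta_r$ gives $\ip{b_r}{g(\theta_r)}=\lambda$. In particular $\|g(\theta_r)\|\ge\lambda$. The equation $\dot\beta_r=0$ makes $\beta_r$ a positive multiple of $g(\theta_r)$. Thus $\ip{b_r}{\beta_r}/\|\beta_r\|=\lambda/\|g(\theta_r)\|\ge\iota$, and
\[
\ip ef=\frac1p\sum_{r\text{ active}}\|\beta_r\|\|w_r\|\|g(\theta_r)\|\ge\lambda\avg\omega .
\]
For $\tilde f=\sum_a\phi(V^a)$, \eqref{eq:convex} now gives $J\le\Loss(\tilde f)+(\lambda/\iota)\sum_a\omega(V^a)$. Since $\Loss\ge0$ and $\iota\le1$, it follows that $J\le J^*/\iota$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
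By Lemma~\ref{lem:cap} and a union bound, $\max_r\ip{b_r}y\le\iota_+$ with probability at least $1-\delta$.

At an equilibrium, the output weights of every active neuron are a positive multiple of $g(w_r)\ne0$, and hence of $e$. So $f$ is a nonnegative multiple of $e=y-f$, and $e$ is a positive multiple of $y$. Thus $\beta_r/\|\beta_r\|=y$, which proves the first claim.

At the zero network, $\ip{b_r}{g(\theta)}=\ip{b_r}y\,\psi(\theta^\top x_1)\le\iota_+$. It is therefore a stable equilibrium when $\lambda=\iota_+$, and it has $J=\frac12$. The single neuron $(w,\beta)=(x_1,y)$ shows that $J^*\le\lambda=\iota_+$. This proves the second claim.
\end{proof}

\section{Technical Lemmas}

We collect three standard facts. The first follows from the relative deviation inequality of Vapnik and Chervonenkis, since halfspaces in $\R^k$ have VC dimension $k+1$.

\begin{lemma}[{\citealp[Theorem 5.1]{boucheron}}]\label{lem:vc}
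Let $P_p$ be the empirical distribution of $p$ independent samples from a distribution $P$ on $\R^k$. With probability at least $1-\delta$, every open halfspace $A$ satisfies
\[
P(A)\le2P_p(A)+\frac{4(k+1)\log(2p+1)+4\log(4/\delta)}p .
\]
\end{lemma}

\begin{lemma}[{\citealp[Chapter 4]{dries}}]\label{lem:dim}
Let $Y\subset\R^a\times\R^b$ be semialgebraic, and suppose that its fiber over each point of $\R^a$ has dimension at most $c$. Then the projection of $Y$ to $\R^b$ is semialgebraic of dimension at most $a+c$. In particular, it is Lebesgue null if $a+c<b$.
\end{lemma}

\begin{lemma}\label{lem:cap}
Let $b$ be uniform on the unit ball of $\R^k$, let $y$ be a unit vector, and let $0\le u\le1$. Then
\[
\frac{(1-u^2)^{(k+1)/2}}{2(k+1)}\le\PP\big(\ip by>u\big)\le\frac{(1-u^2)^{(k+1)/2}}2 .
\]
\end{lemma}

\begin{proof}
The probability equals $c_k\int_u^1(1-t^2)^{(k-1)/2}dt$, where the normalizing constant satisfies $c_k\ge\frac12$. For the lower bound, multiply the integrand by $t\le1$. For the upper bound, substitute $t^2=u^2+(1-u^2)z^2$ and use $z\le t$.
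\end{proof}

\end{document}
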